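# A fractional-order proximal algorithm for nonmonotone inclusions with uniformly Lipschitz resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an operator on a real Hilbert space that has a zero, and whose resolvents of all positive indices are everywhere defined and $M$-Lipschitz. The case $M=1$ is maximal monotonicity. For $M>1$, the proximal point algorithm may diverge. We show that, for every finite $M$, a proximal algorithm with fractional memory and one fixed index reaches residual $\varepsilon$ in $O(\varepsilon^{-2.23M})$ steps, independently of the dimension. In infinite dimension, every deterministic method with bounded indices needs $\Omega(\varepsilon^{-M})$ steps. The same algorithm solves maximally monotone inclusions when each step carries an unobserved relative error of fixed size $\delta<1$. Its residual after $N$ steps is then of order $N^{-(2/\pi)\arccos\delta}$, up to logarithms, and this exponent is optimal for deterministic methods in infinite dimension. For subdifferentials of convex functions, the rate remains faster than $1/N$ for every $\delta<1$.

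## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, and an operator $A:\mathcal H\to2^{\mathcal H}$ is identified with its graph. Its resolvent and Yosida approximation of index $\lambda>0$ are
$$J_{\lambda A}=(I+\lambda A)^{-1},\qquad A_\lambda=\lambda^{-1}(I-J_{\lambda A}).$$
We study the Fractional Proximal Algorithm
$$\text{(FPA)}\qquad y_k=x_0+\sum_{j=1}^{k-1}p_j(1-h)^j(x_{k-j}-x_0),\qquad x_k=J_{\lambda A}(y_k),\qquad k\ge1 .$$
The index $\lambda$ is fixed, and $h\in(0,1)$ is a small damping parameter. The weights depend on an order $\gamma>0$ through $(1-\zeta)^\gamma=1-\sum_{j\ge1}p_j\zeta^j$. Thus $p_1=\gamma$ and $p_{j+1}=\frac{j-\gamma}{j+1}p_j$. The name comes from the dynamic
$$\Big(\frac d{dt}+h\Big)^{\gamma}(x(t)-x_0)+\lambda A(x(t))\ni0,$$
of which (FPA) is an implicit discretization. The purpose is to solve
$$0\in Ax \tag{1}$$
when monotonicity fails, either because of the operator or because of errors in its evaluation.

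Given $c\in[0,1)$, we say that $A$ has *defect* $c$ if
$$\langle v-v',x-x'\rangle\ge-c\,\|v-v'\|\,\|x-x'\|\qquad\text{for all }(x,v),(x',v')\in A. \tag{2}$$
Monotonicity bounds the angle between $v-v'$ and $x-x'$ by $\pi/2$. Condition (2) only keeps this angle away from $\pi$. Together with the usual range condition, it says exactly that all resolvents are $M$-Lipschitz, where $M=(1-c^2)^{-1/2}$.

We also consider maximally monotone operators whose resolvent is only known through points $x_k$ satisfying
$$\operatorname{dist}(y_k-x_k,\lambda Ax_k)\le\delta\|y_k-x_k\|, \tag{3}$$
with a fixed $\delta<1$.

The table summarizes the results. An exponent $\gamma$ stands for a residual $\operatorname{dist}(0,Ax)$ of order $N^{-\gamma}$ after $N$ steps, up to logarithms, when (1) has a solution. The last column applies to all deterministic methods with bounded indices, in infinite dimension.

| Setting | Exponent of (FPA) | Cannot be exceeded |
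|---|---|---|
| Defect $c>0$, range condition | $\frac2\pi\arccos\sqrt c$ | $\frac2\pi\arccos c$ |
| Maximally monotone, errors (3) | $\frac2\pi\arccos\delta$ | $\frac2\pi\arccos\delta$ |
| Convex subdifferential, errors (3) | any value below $1+\frac1\pi\arccos\delta$ | $1+\frac2\pi\arccos\delta$ |

The first row is the main result. Its two exponents differ by a factor of at most $\sqrt2$. We do not determine the exact exponent in the first and third rows.

### 1.1 Newton-like dynamics and large Yosida indices

For maximally monotone $A$, Attouch and László [2], following Attouch and Peypouquet [3], studied
$$\ddot x+\frac\alpha t\dot x+\beta\frac d{dt}A_{\lambda(t)}(x)+A_{\lambda(t)}(x)=e(t).$$
With $\lambda(t)$ a suitable multiple of $t^2$, and under integrability conditions on $e$, they proved weak convergence and $\|A_{\lambda(t)}(x(t))\|=o(t^{-2})$. Rates for trajectories of the case $\beta=0$ under subregularity appear in [17].

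The Lipschitz estimates in [2] hold uniformly over all indices. This suggests asking whether such estimates suffice without monotonicity, and how much a large index costs if only a fixed one is available. Theorem 1 answers the first question and bounds the cost.

For $\gamma=1$, differentiating our dynamic formally gives $\ddot x+h\dot x+\lambda\frac d{dt}A(x)=0$, which contains the Newton-like term of [2]. This case is a form of Halpern's anchoring. With a fixed index, anchoring gives the optimal residual $O(1/N)$ for monotone operators [13, 15, 24].

### 1.2 Nonmonotone inclusions

The usual relaxation of monotonicity is cohypomonotonicity, $\langle v-v',x-x'\rangle\ge-\varrho\|v-v'\|^2$, or its version at a solution, the weak Minty condition [8, 9]. Complexity bounds require $\varrho$ to be small compared with the index or with the inverse Lipschitz constant [1, 7].

Condition (2) is of a different nature, since it is invariant under scaling. On $\mathbb C$, multiplication by $\tau e^{i\theta}$ with $\cos\theta=-c<0$ has defect $c$. It requires $\varrho\ge c/\tau$, and the proximal point algorithm diverges if $\lambda\tau<2c$. The direct sum over $\tau=1,\frac12,\frac13,\dots$ is $1$-Lipschitz, has defect $c$, and satisfies no weak Minty condition.

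The class (2) was studied by Quan, Evens, Sepulchre and Patrinos [27], who showed that it contains the Ebers–Moll transistor. Their algorithmic application goes through semimonotonicity of the circuit. Compositions of monotone operators are treated in [26] under a gain condition, using the resolvents of the factors. To our knowledge, no dimension-free polynomial complexity bound was known for the whole class (2).

### 1.3 Relative errors

Criterion (3) is due to Rockafellar [28], who required summable tolerances. Solodov and Svaiter [30] allow a fixed tolerance, as do Monteiro and Svaiter [20] in an accelerated method. Both correct each step with an element of $Ax_k$, or of an enlargement, supplied by the oracle. Here only $x_k$ is supplied, so the error cannot be corrected. For unobserved relative errors in gradients, the accelerated rates that we know of require the tolerance to shrink with the conditioning or the accuracy; see [10, 31].

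### 1.4 Link with frequency methods

For linear problems, the relation between rates and the shape of the spectrum is classical [4, 23]. So is the stability of fractional systems on sectors [18]. The weights $p_j$ are those of convolution quadrature [16].

Our nonlinear analysis builds on Zames–Falb multipliers [32], their vector versions [29], and their exponentially weighted versions [6, 14]. See [21] for their use in fractional systems. Parts b) and c) of Lemma 1 are instances of these multipliers. Lemma 3 is the homotopy argument of Megretski and Rantzer [19].

The new ingredient is Lemma 1 a). It applies (2) with a different scaling at each time scale, and so handles obtuse angles.

### 1.5 Organization of the paper

Section 2 shows that (FPA) is well defined and proves the basic inequalities. Section 3 contains the main theorem. Relative errors are treated in Section 4, and the convex case in Section 5. Section 6 gives the lower bounds. Two auxiliary lemmas are proved in the appendix.

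## 2 Well-posedness and basic inequalities

**Proposition 1.** *Let $c\in[0,1)$ and $M=(1-c^2)^{-1/2}$. The following are equivalent.*

(i) *$A$ has defect $c$, and $I+\lambda A$ is onto for some $\lambda>0$.*

(ii) *For every $\nu>0$, $J_{\nu A}$ is single-valued, everywhere defined and $M$-Lipschitz.*

*Both hold if $A:\mathcal H\to\mathcal H$ is of class $C^1$ and, for all $x$ and $\nu>0$, the operator $I+\nu A'(x)$ has an inverse of norm at most $M$.*

*Proof.* For $u,w\in\mathcal H$,
$$\|u+\nu w\|^2-(1-c^2)\|u\|^2=\nu\big(c^2\nu^{-1}\|u\|^2+\nu\|w\|^2+2\langle u,w\rangle\big).$$
Minimizing the bracket over $\nu>0$ gives
$$\langle u,w\rangle\ge-c\|u\|\|w\|\iff\|u\|\le M\|u+\nu w\|\ \text{ for all }\nu>0. \tag{4}$$
It remains to pass surjectivity from one index to all indices. Suppose that $I+\lambda A$ is onto and $M|1-\lambda/\nu|<1$. For each $y$, the map $x\mapsto J_{\lambda A}(\frac\lambda\nu y+(1-\frac\lambda\nu)x)$ is a strict contraction, and its fixed point satisfies $y\in x+\nu Ax$. Finitely many such steps reach any $\nu>0$.

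The last assertion follows from the Hadamard–Lévy theorem [25]: a $C^1$ self-map of a Banach space whose derivatives have inverses of norm at most $M$ is bijective, with an $M$-Lipschitz inverse. ∎

The left side of (4) is symmetric in $u$ and $w$. It therefore also implies $\nu\|w\|\le M\|u+\nu w\|$.

Put $\rho=\sqrt{1-h}$. Let $\ell^2=\ell^2(\mathbb Z;\mathcal H)$, and let $\ell^2_+$ consist of its elements that vanish for $k\le0$. With the shift $(Sa)_k=a_{k-1}$, define
$$P_s=(I-\rho S)^s\quad(0\le s\le2),\qquad D=(P_1^*P_1)^{1/2}.$$
These are commuting convolution operators, with symbols $(1-\rho\zeta)^s$ and $|1-\rho\zeta|$ on the unit circle. On that circle,
$$h/2\le|1-\rho\zeta|\le2,\qquad|\arg(1-\rho\zeta)|\le\arcsin\rho. \tag{5}$$
By Parseval's identity, $U_s=P_sD^{-s}$ is an isometry and
$$\langle U_sX,X\rangle\ge\cos(s\arcsin\rho)\|X\|^2\qquad(X\in\ell^2). \tag{6}$$

We call $(a,b)\in\ell^2\times\ell^2$ a *weighted path* of an operator $B$ if $(\rho^ka_k,\rho^kb_k)\in B$ for every $k\in\mathbb Z$.

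**Lemma 1.** *Let $(a,b)$ be a weighted path of $B$.*

a) *If $B$ has defect $c$ and $0\le s<1$, then*
$$\langle Da,b\rangle\ge-\frac c{\cos(\pi s/2)}\,\|D^{(1+s)/2}a\|\,\|D^{(1-s)/2}b\|.$$

b) *If $B$ is monotone and $0\le s\le1$, then $\langle D^sa,b\rangle\ge0$.*

c) *If $B=\partial\phi$, with $\phi$ convex and $\phi\ge\phi(0)=0$, and $0\le s\le1$, then $\langle P_1P_s^*a,b\rangle\ge0$.*

*Proof.* a) We have $D^2=(1+\rho^2)I-\rho(S+S^*)$. For $t>0$,
$$(t+D^2)^{-1}=\sum_{n\ge0}\frac{\rho^n(S+S^*)^n}{(t+1+\rho^2)^{n+1}}.$$
This is convolution with an even nonnegative kernel $g_t$. Substituting $\rho$ for $S$ and $\rho^{-1}$ for $S^*$ gives $\sum_jg_t(j)\rho^j=1/t$.

Let $E_t=D^2(t+D^2)^{-1}=I-t(t+D^2)^{-1}$. For arbitrary $a,b\in\ell^2$,
$$\langle E_ta,b\rangle=\frac t2\sum_{k,l}g_t(k-l)\rho^{-k-l}\big\langle\rho^ka_k-\rho^la_l,\ \rho^kb_k-\rho^lb_l\big\rangle. \tag{7}$$
Indeed, expanding the right side gives four absolutely convergent sums. The two diagonal sums add up to $\langle a,b\rangle$, and the other two to $-t\langle g_t*a,b\rangle$.

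The weights in (7) are nonnegative. For a weighted path, (2) and the Cauchy–Schwarz inequality therefore give
$$\langle E_ta,b\rangle\ge-c\,\langle E_ta,a\rangle^{1/2}\langle E_tb,b\rangle^{1/2}. \tag{8}$$
We now use the classical formula for fractional powers [5],
$$\frac1\pi\int_0^\infty t^{\sigma/2-1}E_t\,dt=\frac{D^\sigma}{\sin(\pi\sigma/2)},\qquad0<\sigma<2. \tag{9}$$
Multiply (8) by $t^{-1/2}/\pi$ and integrate. By (9) with $\sigma=1$ and Cauchy–Schwarz,
$$\langle Da,b\rangle\ge-c\Big(\frac1\pi\int_0^\infty t^{\frac{s-1}2}\langle E_ta,a\rangle\,dt\Big)^{1/2}\Big(\frac1\pi\int_0^\infty t^{\frac{-s-1}2}\langle E_tb,b\rangle\,dt\Big)^{1/2}.$$
Formula (9) with $\sigma=1\pm s$ gives the claim.

b) Combine (8), for $c=0$, with (9). The case $s=0$ follows by continuity.

c) By continuity we may assume $s>0$. Write
$$q(\zeta)=(1-\rho\zeta)(1-\rho/\zeta)^s=\sum_{j\le1}q_j\zeta^j,$$
so that $P_1P_s^*=\sum q_jS^j$. The weights $p_j$ of order $s$ are nonnegative, nonincreasing and summable. Hence $q_1=-\rho$ and $q_{-j}=-\rho^j(p_j-\rho^2p_{j+1})\le0$ for $j\ge1$. Since $q(\rho)=q(1/\rho)=0$,
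$$\sum_{j\ne0}|q_j|\rho^j=q_0=\sum_{j\ne0}|q_j|\rho^{-j}. \tag{10}$$
Put $\phi_k=\rho^{-2k}\phi(\rho^ka_k)$. This sequence is summable, because $0\le\phi_k\le\langle a_k,b_k\rangle$. By (10) and the subgradient inequality,
$$\langle(P_1P_s^*a)_k,b_k\rangle=\sum_{j\ne0}|q_j|\rho^{j-2k}\langle\rho^ka_k-\rho^{k-j}a_{k-j},\rho^kb_k\rangle\ge\sum_{j\ne0}|q_j|(\rho^j\phi_k-\rho^{-j}\phi_{k-j}).$$
By (10) again, the right side sums to zero over $k$. ∎

We finally write (FPA) in these variables. Fix $\bar x\in\mathcal H$. Set $a_k=\rho^{-k}(x_k-\bar x)$ for $k\ge1$, and $a_k=0$ otherwise. Since $\sum_{j\ge1}p_j\rho^{2j}=1-h^\gamma$, the definition of $y_k$ reads
$$\rho^{-k}(y_k-\bar x)=((I-P_\gamma)a)_k+\rho^{-k}(h^\gamma+r_k)(x_0-\bar x),\qquad r_k=\sum_{j\ge k}p_j\rho^{2j}. \tag{11}$$
If $\gamma\le1$, then $0\le r_k\le\rho^{2k}$. If $1\le\gamma\le3/2$, then $\sum|p_j|=2\gamma-1$, so $|r_k|\le2\rho^{2k}$.

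## 3 Convergence properties of (FPA) without monotonicity

We allow additive errors $e_k$. With $y_k$ as in (FPA), let
$$x_k=J_{\lambda A}(y_k+e_k),\qquad v_k=\lambda^{-1}(y_k+e_k-x_k)\in Ax_k,\qquad\bar e_N=\max_{k\le N}\|e_k\|.$$

**Theorem 1.** *Let $A$ satisfy the equivalent conditions of Proposition 1. Suppose that*
$$0<\gamma<1,\qquad c\le\cos^2(\pi\gamma/2).$$

(i) *(evaluation of a large index) Let $h\in(0,1)$, $\Lambda=\lambda h^{-\gamma}$, $\bar x=J_{\Lambda A}(x_0)$ and $\bar v=A_\Lambda(x_0)$. For every $N\ge1$,*
$$\max\{\|x_N-\bar x\|,\ \lambda\|v_N-\bar v\|\}\le\frac9{\gamma^2h^2}\Big((1-h)^{N/2}\|x_0-\bar x\|+\bar e_N\Big).$$

(ii) *(residual) Suppose that $0\in Az$, and put $R=\|x_0-z\|$. If $N\ge20$ and $h=6\log N/N$, then*
$$\|v_N\|\le\frac{MR}\lambda\left[\Big(\frac{6\log N}N\Big)^\gamma+\frac1{\gamma^2N}\right]+\frac{N^2\bar e_N}{\lambda\gamma^2}.$$

*Proof.* **Reformulation.** The operator $B=\{(x-\bar x,\lambda(v-\bar v)):(x,v)\in A\}$ contains $(0,0)$ and satisfies the conditions of Proposition 1. Put
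$$T_k(y)=\rho^{-k}J_B(\rho^ky),$$
so that $\|T_ky\|\le M\|y\|$. For $f\in\ell^2_+$, let $a=G_s(f)$ be the sequence defined by
$$a_k=0\quad(k\le0),\qquad a_k=T_k\big(f_k+((I-P_s)a)_k\big)\quad(k\ge1). \tag{12}$$
This is a recursion, because $((I-P_s)a)_k$ involves only terms of index less than $k$.

**A priori estimate.** Let $0\le s\le\gamma$, and suppose that $a=G_s(f)$ belongs to $\ell^2$. Put $b=f-P_sa$. By (12), $(a,b)$ is a weighted path of $B$. The sequences $X=D^{(1+s)/2}a$ and $Y=D^{(1-s)/2}b$ satisfy
$$U_sX+Y=D^{(1-s)/2}f.$$
Since $c/\cos(\pi s/2)\le\cos(\pi\gamma/2)$, Lemma 1 a) gives
$$\langle X,Y\rangle\ge-\cos(\pi\gamma/2)\|X\|\|Y\|.$$
By (5), (6) and Lemma 2,
$$\max\{\|X\|,\|Y\|\}\le\frac{2\sqrt2}\eta\|f\|,\qquad\eta=\cos(\gamma\arcsin\rho)-\cos(\pi\gamma/2).$$
Concavity of the cosine gives
$$\cos(t\vartheta)-\cos\vartheta\ge(1-t)(1-\cos\vartheta)\qquad(0\le t\le1,\ 0\le\vartheta\le\pi/2). \tag{13}$$
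Take $\vartheta=\pi\gamma/2$ and $t=\frac2\pi\arcsin\rho$. Then $1-t=\frac2\pi\arcsin\sqrt h\ge\frac2\pi\sqrt h$, and $1-\cos\vartheta=2\sin^2(\pi\gamma/4)\ge\gamma^2$. Hence $\eta\ge\frac2\pi\gamma^2\sqrt h$. Using (5) once more,
$$\max\{\|a\|,\|b\|\}\le\frac2h\max\{\|X\|,\|Y\|\}\le\frac9{\gamma^2h^{3/2}}\|f\|. \tag{14}$$

**Summability.** For $s=0$, (12) gives $\|a_k\|\le M\|f_k\|$. Thus $G_0$ maps $\ell^2_+$ into $\ell^2$. By (14) and Lemma 3, so does $G_\gamma$. Consequently (14) holds at $s=\gamma$ for every $f\in\ell^2_+$.

**The estimates.** Errors after step $N$ do not affect $x_N$ or $v_N$, so we set them to zero. For $k\ge1$, take
$$f_k=\rho^{-k}\big(r_k(x_0-\bar x)+e_k\big).$$
Then $\|f\|\le h^{-1/2}(\|x_0-\bar x\|+\rho^{-N}\bar e_N)$. Since $\lambda\bar v=h^\gamma(x_0-\bar x)$, identity (11) shows that the corresponding sequences are
$$a_k=\rho^{-k}(x_k-\bar x),\qquad b_k=\rho^{-k}\lambda(v_k-\bar v).$$
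Keeping only the $N$-th terms in (14) proves (i).

For (ii), write $x_0-z=(\bar x-z)+\Lambda\bar v$. By (4) and its symmetric form,
$$\|\bar x-z\|\le MR,\qquad\|x_0-\bar x\|=\Lambda\|\bar v\|\le MR.$$
In particular, $\|\bar v\|\le MRh^\gamma/\lambda$. The chosen $h$ satisfies $h<1$, $(1-h)^{N/2}\le N^{-3}$ and $9/h^2\le N^2$. Substitution in (i) proves (ii). ∎

For Lipschitz operators, the resolvent can be replaced by direct evaluations.

**Corollary 1.** *Let $F:\mathcal H\to\mathcal H$ be $L$-Lipschitz, with defect $c$ and a zero $z$. Let $\gamma$, $N$ and $R$ be as in Theorem 1 (ii). Using $N\lceil\log_2(N^5/\gamma^2)\rceil$ evaluations of $F$, one obtains $x_N$ with*
$$\|F(x_N)\|\le2LMR\left[\Big(\frac{6\log N}N\Big)^\gamma+\frac2{\gamma^2N}\right].$$

*Proof.* Take $\lambda=1/(2L)$. The range condition holds by the contraction principle. Let $x_k$ be the result of $n=\lceil\log_2(N^5/\gamma^2)\rceil$ iterations of $w\mapsto y_k-\lambda F(w)$, started at $y_k$. The error $e_k=x_k+\lambda F(x_k)-y_k$ satisfies $\|e_k\|\le2^{-n-1}\|y_k-z\|$.

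Suppose that $\|e_j\|\le MR/N^3$ for all $j<k$. Since $18/h^2\le N^2$, Theorem 1 (i) gives $\|x_j-z\|\le2N^2MR/\gamma^2$ for $j<k$. The point $y_k$ is a convex combination of $x_0,\dots,x_{k-1}$, so it obeys the same bound. Hence $\|e_k\|\le MR/N^3$. By induction $\bar e_N\le MR/N^3$, and Theorem 1 (ii) applies. ∎

**Remark 1.** Let $F:\mathbb R^d\to\mathbb R^d$ be of class $C^1$. Suppose that its Jacobians lie in a compact set $\mathcal K$ of matrices with no eigenvalue in $(-\infty,0]$. By compactness, the matrices $(1-t)I+tK$, with $t\in[0,1]$ and $K\in\mathcal K$, have uniformly bounded inverses. Proposition 1 therefore applies, with $M$ depending on $\mathcal K$. By the Hadamard–Lévy theorem, $F$ also has a unique zero $z$, and $\|x-z\|\le\kappa\|F(x)\|$ for some $\kappa$.

For a sufficiently large fixed $N$, Corollary 1 then halves the distance to $z$. Restarting gives global linear convergence from values of $F$ alone. Eigenvalues with negative real part are allowed.

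## 4 Monotone operators with relative errors

In this section and the next, $y_k$ is defined as in (FPA), and $x_k$ is any point satisfying (3). The errors may depend on the whole past.

**Theorem 2.** *Let $A$ be maximally monotone, with $0\in Az$ and $R=\|x_0-z\|$. Let $\delta\in[0,1)$, $N\ge20$ and $h=6\log N/N$. Suppose that*
$$0<\gamma<\gamma_\delta:=\tfrac2\pi\arccos\delta,$$
*and put $\eta=\cos(\pi\gamma/2)-\delta$. If $k_*$ minimizes $\|y_k-x_k\|$ over $1\le k\le N$, then*
$$\operatorname{dist}(0,Ax_{k_*})\le\frac{6R}{\lambda\eta}\,h^\gamma. \tag{15}$$
*In particular, for $\gamma=(1-1/\log N)\gamma_\delta$,*
$$\operatorname{dist}(0,Ax_{k_*})\le\frac{100R}{\lambda(1-\delta)}\,\frac{\log^2N}{N^{\gamma_\delta}}.$$

*Proof.* **Reformulation.** Let $B=\{(x-z,\lambda v):(x,v)\in A\}$. Define $T_k(y)=\rho^{-k}J_B(\rho^ky)$, with one exception for each $k\le N$:
$$T_k\big(\rho^{-k}(y_k-z)\big)=\rho^{-k}(x_k-z).$$
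The distance in (3) is attained, because $Ax_k$ is closed and convex. So, for every $k$ and $y$, there is $u\in\mathcal H$ with
$$(\rho^kT_ky,\rho^ku)\in B,\qquad\|y-T_ky-u\|\le\delta\|y-T_ky\|. \tag{16}$$
Monotonicity gives $\langle T_ky,u\rangle\ge0$. By (16) and (4), $\|T_ky\|\le(1-\delta^2)^{-1/2}\|y\|$. Define $G_s$ by (12).

**A priori estimate.** Let $0\le s\le\gamma$, and suppose that $a=G_s(f)\in\ell^2$. Put $w=f-P_sa$. By (16), there is a weighted path $(a,b)$ of $B$ with $\|w-b\|\le\delta\|w\|$. For $X=D^sa$, Lemma 1 b) gives $\langle X,b\rangle\ge0$. Therefore
$$\langle X,w\rangle\ge-\delta\|X\|\|w\|,\qquad U_sX+w=f.$$
By (5), (6) and Lemma 2,
$$\max\{\|X\|,\|w\|\}\le\frac2\eta\|f\|,\qquad\|a\|\le(2/h)^s\|X\|. \tag{17}$$
The map $G_0$ takes values in $\ell^2$. By Lemma 3, (17) holds at $s=\gamma$ for every $f\in\ell^2_+$.

**The estimates.** Take $f_k=\rho^{-k}(h^\gamma+r_k)(x_0-z)$ for $1\le k\le N$, and $f_k=0$ otherwise. By (11),
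$$a_k=\rho^{-k}(x_k-z),\qquad w_k=\rho^{-k}(y_k-x_k)\qquad(1\le k\le N).$$
Let $W=\sum_{k=1}^N\rho^{-2k}=\rho^{-2N}(1-\rho^{2N})/h$. We have $|r_k|\le2\rho^{2k}$ and $2\rho^N\le2N^{-3}\le h^\gamma/10$. Hence
$$\|f\|\le Rh^{-1/2}\rho^{-N}(h^\gamma+2\rho^N)\le\tfrac32Rh^\gamma\sqrt W. \tag{18}$$
Since $\sqrt W\,\|y_{k_*}-x_{k_*}\|\le\|w\|$, we obtain $\|y_{k_*}-x_{k_*}\|\le3Rh^\gamma/\eta$. Together with (3), this proves (15).

For the particular choice of $\gamma$, (13) gives $\eta\ge(1-\delta)/\log N$. Moreover $h^\gamma\le6e(\log N)N^{-\gamma_\delta}$, and $36e<100$. ∎

**Remark 2.** Theorem 2 includes explicit methods. Let $A:\mathcal H\to\mathcal H$ be monotone and $L$-Lipschitz. Suppose that we observe $u_k$ with $\|u_k-A(y_k)\|\le\delta\|u_k\|$. Then $x_k=y_k-\lambda u_k$ satisfies (3) with tolerance $\delta+\lambda L$. Taking $\lambda$ small gives every exponent below $\gamma_\delta$.

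The error model $\|u-v\|\le\delta\|v\|$ is covered too. Expanding squares shows that it is equivalent to $\|u-(1-\delta^2)v\|\le\delta\|u\|$, so it suffices to replace $A$ by $(1-\delta^2)A$.

## 5 The convex case

For a subdifferential, Lemma 1 c) permits orders greater than one.

**Theorem 3.** *Let $A=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous, with a minimizer $z$. Let $R,\delta,N,h,k_*$ be as in Theorem 2. Suppose that*
$$1\le\gamma<1+\tfrac1\pi\arccos\delta,$$
*and put $\eta=\cos(\pi(\gamma-1))-\delta$. Then (15) holds. Moreover, the average $\hat x$ of $x_1,\dots,x_N$ with weights proportional to $(1-h)^{-k}$ satisfies*
$$\varphi(\hat x)-\min\varphi\le\frac{51R^2}{\lambda\eta^2}\Big(\frac{6\log N}N\Big)^\gamma.$$

*Proof.* Keep the notation of the preceding proof. Now $B=\partial\phi$, with $\phi=\lambda(\varphi(z+\cdot)-\min\varphi)$. For $1\le s\le\gamma$ and $a=G_s(f)\in\ell^2$, set
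$$X=P_1P_{s-1}^*a,\qquad U=P_{s-1}(P_{s-1}^*)^{-1}.$$
Then $UX+w=f$, and $\langle X,b\rangle\ge0$ by Lemma 1 c). By (5), the symbol of $U$ has modulus one and argument at most $\pi(\gamma-1)$ in absolute value. Lemma 2 gives (17) with the present $\eta$.

For $s=1$ and $k>N$, nonexpansiveness of $J_B$ gives $\|a_k\|\le\|f_k\|+\rho\|a_{k-1}\|$. Thus $G_1$ takes values in $\ell^2$, and Lemma 3 applies on $[1,\gamma]$. Estimate (18) remains valid because $\gamma<3/2$, and (15) follows as before.

Finally, (17) and (18) give
$$\|a\|\le2^{3/2}\cdot3R\sqrt W/\eta,\qquad\|b\|\le2\|w\|\le6Rh^\gamma\sqrt W/\eta.$$
By the subgradient inequality,
$$\lambda\sum_{k=1}^N\rho^{-2k}\big(\varphi(x_k)-\min\varphi\big)\le\|a\|\|b\|\le51R^2h^\gamma W/\eta^2.$$
Divide by $\lambda W$ and apply Jensen's inequality. ∎

The reduction in Remark 2 applies here as well, and gives an explicit method for Lipschitz gradients with relative errors.

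## 6 Lower bounds

By translation and scaling, we normalize $x_0=0$, $R=1$ and the largest index to $1$. A *deterministic method* makes $N\ge1$ adaptive queries $(y,\nu)\in\mathcal H\times[0,1]$, and then outputs any point $x$. The exact oracle for an operator $F$ returns $J_{\nu F}(y)$ if $\nu>0$, and $F(y)$ if $\nu=0$. A $\delta$-inexact oracle returns any answer satisfying (3) with index $\nu$, or the first criterion of Remark 2 if $\nu=0$.

**Theorem 4.** *Let $\mathcal H$ be infinite-dimensional, and let $c,\delta\in[0,1)$. For each deterministic method and each case below, there is an affine $1$-Lipschitz operator, with a zero of norm one, that has the stated property.*

(i) *The operator $F$ has defect $c$ and, with the exact oracle,*
$$\|F(x)\|\ge\frac{\sqrt{1-c^2}}{12(8N)^\gamma},\qquad\gamma=\tfrac2\pi\arccos c.$$

(ii) *The operator $A$ is monotone and, for some $\delta$-inexact oracle,*
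$$\|A(x)\|\ge\frac{1-\delta^2}{12(8N)^\gamma},\qquad\gamma=\tfrac2\pi\arccos\delta.$$

(iii) *The operator $A$ is the gradient of a convex quadratic function, and the conclusion of (ii) holds with $\gamma=1+\frac2\pi\arccos\delta$.*

*Proof.* **A multiplication operator.** Let $\mathcal E$ be the real Hilbert space of square-integrable functions on the unit circle with real Fourier coefficients. Let $H^2$ be its Hardy subspace, where the negative coefficients vanish. We use elementary properties of finite Blaschke products [11].

Put $\theta=\pi(1-\gamma/2)$ and $M=1/\sin(\max\{\theta,\pi/2\})$. Let $\Sigma$ be the closed sector $|\arg|\le\theta$. It is stable under addition of positive reals, and
$$|t+\sigma|\ge t/M\qquad(t>0,\ \sigma\in\Sigma). \tag{19}$$
Define
$$\tau=1-\frac1{4(N+1)},\qquad m(\zeta)=\frac{(1-\zeta)^\gamma}\zeta,\qquad\psi=\frac{m(\tau)-m}6,\qquad g(\zeta)=\frac{\sqrt{1-\tau^2}}{\zeta-\tau}.$$
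For $0<\omega<2\pi$,
$$-m(e^{i\omega})=(2\sin(\omega/2))^\gamma e^{i(\pi-\omega)(1-\gamma/2)}\in\Sigma.$$
On the circle we therefore have $\psi\in\Sigma$ and
$$\frac1{6M(8N)^\gamma}\le\frac{m(\tau)}{6M}\le|\psi|\le1. \tag{20}$$
Also, $\|g\|=1$, $g\perp H^2$, and $\psi g\in\zeta^{-1}H^2$.

**One pole per query.** Write $b_\xi(\zeta)=(\zeta-\xi)/(1-\xi\zeta)$, and set $\xi_0=0$. The function $b_{\xi_0}\psi$ is bounded and holomorphic in the disc.

Now let $0<\nu\le1$. The equation $1+\nu\psi=0$ means $m=m(\tau)+6/\nu$. In the closed unit disc, $m$ takes positive real values only on $(0,1)$. Indeed, $m<0$ on $[-1,0)$, and $\gamma\arg(1-\zeta)-\arg\zeta\in(-2\pi,0)$ when $\operatorname{Im}\zeta>0$. The lower half-disc is symmetric.

On $(0,1)$, the function $m$ decreases from $+\infty$ to $0$, with $m'<0$ and $m(\zeta)\le1/\zeta$. The equation thus has a single root $\xi_\nu$, which is simple and lies in $(0,1/6)$. Hence $b_{\xi_\nu}/(1+\nu\psi)$ is bounded and holomorphic in the disc.

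**The resisting oracle.** We use the rotation argument of Nemirovski and Yudin [22]. For a linear isometry $Q:\mathcal E\to\mathcal H$, let
$$F(y)=Q[\psi(Q^*y-g)]+(I-QQ^*)y.$$
This operator is $1$-Lipschitz and vanishes at $Qg$. Its resolvents are
$$J_{\nu F}(y)=Q\Big[\frac{Q^*y+\nu\psi g}{1+\nu\psi}\Big]+\frac{y-QQ^*y}{1+\nu}.$$
By (19), they are $M$-Lipschitz for all $\nu>0$.

We construct $Q$ as the queries $(y_k,\nu_k)$ arrive. Put
$$\Theta_0=\zeta,\qquad\Theta_k=\Theta_{k-1}b_{\xi_{\nu_k}},\qquad V_k=\Theta_k^{-1}H^2.$$
Each $V_{k-1}$ has codimension one in $V_k$. First define $Q$ on $V_0$, with range of infinite codimension. At query $k$, send a unit vector of $V_k\ominus V_{k-1}$ to a unit vector orthogonal to $QV_{k-1}$ and to $y_1,\dots,y_k$. After the output $x$, map $V_N^\perp$ isometrically into the orthogonal complement of $QV_N$, all queries, and $x$.

Then $Q^*y_k$ lies in $V_{k-1}$, and is determined by $Q|_{V_{k-1}}$. The bracket in the $k$-th answer lies in $V_k$. So that answer can be given at step $k$, and it is consistent with the final $Q$. Moreover, $Q^*x\in V_N$.

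**The residual.** Since $\Theta_Ng-\Theta_N(\tau)g\in H^2$ and $g\perp H^2$,
$$\operatorname{dist}(g,V_N)=\operatorname{dist}(\Theta_Ng,H^2)=|\Theta_N(\tau)|.$$
For $0\le\xi\le1/6$, we have $1-b_\xi(\tau)=\frac{(1-\tau)(1+\xi)}{1-\tau\xi}\le2(1-\tau)$. Therefore $\Theta_N(\tau)\ge1-2(N+1)(1-\tau)=1/2$. By (20),
$$\|F(x)\|\ge\frac1{12M(8N)^\gamma}.$$
In case (i), $M=(1-c^2)^{-1/2}$, and $F$ has defect $c$ by Proposition 1. This proves (i).

In the other cases, define $A$ like $F$, with $\psi$ replaced by a function $\psi_0$. In case (ii), $\cos\theta=-\delta$, and we take $\psi_0=\max\{\operatorname{Re}\psi,0\}+i\operatorname{Im}\psi$. In case (iii), $\theta=\arcsin\delta$, and we take $\psi_0=\operatorname{Re}\psi\ge0$. The operator $A$ is monotone in the first case and a convex gradient in the second. In both cases,
$$|\psi-\psi_0|\le\delta|\psi|,\qquad|\psi_0|\ge\sqrt{1-\delta^2}\,|\psi|,\qquad M\le(1-\delta^2)^{-1/2}.$$
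By the first inequality, the exact oracle for $F$ is a $\delta$-inexact oracle for $A$. The other two give the stated bound. ∎

**Remark 3.** The function $-t^{-2}\log\cos t$ increases on $(0,\pi/2)$. It follows that $\arccos\sqrt c\ge2^{-1/2}\arccos c$. Since $\arccos c=\arcsin(1/M)$,
$$\frac{\sqrt2}{\pi M}\le\frac2\pi\arccos\sqrt c\le\frac2\pi\arccos c\le\frac1M.$$
As $\pi/\sqrt2<2.23$, Theorems 1 and 4 give the bounds $O(\varepsilon^{-2.23M})$ and $\Omega(\varepsilon^{-M})$ of the abstract. The constants depend only on $M$ and $R/\lambda$.

## 7 Conclusion, perspective

A uniform Lipschitz bound on the resolvents is enough to reach a small residual in polynomially many steps. Its size determines the degree of the polynomial up to a factor $\sqrt2$. For monotone operators, a fixed relative error lowers the optimal exponent from $1$ to $\frac2\pi\arccos\delta$.

The main open question is the exact exponent under (2). Our lower bound uses linear operators, and nonlinear ones may be harder. The same question arises in the convex case with errors.

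The algorithm stores all its iterates, fixes its horizon in advance, and needs an upper bound on $c$ or $\delta$. Compressing the kernel by sums of exponentials, as in [12], may reduce the storage. Replacing $h$ by a vanishing damping $\alpha/t$, as in [2], may remove both the horizon and some logarithms. Convergence of the iterates to a zero, in the absence of an error bound, is not addressed here.

## A Auxiliary results

**Lemma 2.** *Let $U$ be a linear isometry of a real Hilbert space, and let $0\le\kappa<\omega\le1$. If $\langle UX,X\rangle\ge\omega\|X\|^2$ and $\langle X,Y\rangle\ge-\kappa\|X\|\|Y\|$, then*
$$\max\{\|X\|,\|Y\|\}\le\frac2{\omega-\kappa}\|UX+Y\|.$$

*Proof.* Put $\Phi=UX+Y$. Taking the scalar product with $X$ gives $\omega\|X\|\le\|\Phi\|+\kappa\|Y\|$. Since $U$ is an isometry, $\big|\|X\|-\|Y\|\big|\le\|\Phi\|$. Hence $(\omega-\kappa)\|X\|\le(1+\kappa)\|\Phi\|$ and $(\omega-\kappa)\|Y\|\le(1+\omega)\|\Phi\|$. ∎

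**Lemma 3.** *Let $G_s$ be defined by (12) for $s\in[s_0,s_1]\subset[0,2]$. Suppose that there is $C>0$ such that $\|G_s(f)\|\le C\|f\|$ whenever $s\in[s_0,s_1]$, $f\in\ell^2_+$ and $G_s(f)\in\ell^2$. If $G_{s_0}$ maps $\ell^2_+$ into $\ell^2$, then so does $G_s$ for every $s\in[s_0,s_1]$.*

*Proof.* Recursion (12) makes sense for every sequence $f$ that vanishes for $k\le0$. Let $\Pi_n$ set all terms of index greater than $n$ to zero. Then $\Pi_nG_s(f)=\Pi_nG_s(\Pi_nf)$. So, if the conclusion holds at $s$, we have $\|\Pi_nG_s(f)\|\le C\|\Pi_nf\|$ for every such sequence.

Suppose that $\|P_s-P_{s'}\|\le1/(2C)$, and let $a=G_{s'}(f)$ with $f\in\ell^2_+$. Then $a=G_s(f+(P_s-P_{s'})a)$. Since $\Pi_nP_s=\Pi_nP_s\Pi_n$, and likewise for $s'$,
$$\|\Pi_na\|\le C\|f\|+\tfrac12\|\Pi_na\|.$$
Thus $a\in\ell^2$, and the conclusion holds at $s'$. The map $s\mapsto P_s$ is uniformly continuous in operator norm, so finitely many steps cover $[s_0,s_1]$. ∎
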